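# The Limits of Worst-Value Duality in Robust Convex Infinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Dinh, Goberna, López and Volle attached five dual problems and five moment cones to a convex program with infinitely many uncertain constraints. We study them under assumptions that make all five duals exact for finitely many constraints: compact convex uncertainty sets, concave upper semicontinuous dependence on the parameters, a finite supremum function, and the Slater condition. In every infinite-dimensional separable Banach space, for countably many constraints with metrizable uncertainty sets, we determine exactly which traces the five cones can have over a finite-dimensional space of linear objectives. On such a space, the worst-value duality gap can be any non-negative positively homogeneous function with analytic epigraph, even for linear constraints with interval uncertainty. Under the same assumptions, one scenario attains the robust value in finite dimensions, and two attain it in separable or reflexive spaces. In $\ell_\infty$, all five gaps can be infinite.

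**Keywords** Robust convex optimization · worst-value duality · moment cones · interval uncertainty · analytic sets

**AMS subject classification** 90C25, 90C34, 46N10, 03E15

## 1 Introduction

For a convex program with finitely many uncertain constraints, concavity in the parameters, compactness and the Slater condition guarantee that a single scenario has the same optimal value as the robust counterpart. For an arbitrary number of constraints, [1] considers five dual problems and characterizes uniform strong duality for each of them by the closedness and convexity of a moment cone. That paper derives the convexity of the optimistic cone from concavity. For the worst-value cone it uses a different hypothesis, called filtering.

This paper asks how much of the finite theory the five duals retain under the classical assumptions alone.

The main result is a construction in an arbitrary infinite-dimensional Banach space. It prescribes all five cones at once over a finite-dimensional space of objectives, using countably many constraints with at most one uncertain scalar each. The prescribed cones must satisfy a short list of conditions, which we show to be necessary for countable systems with metrizable uncertainty sets in separable spaces. As a consequence, the set of objectives for which one scenario attains the robust value need not be convex, closed, or even Borel.

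We also prove the matching positive results. One scenario suffices in finite dimensions, and two suffice in weakly compactly generated spaces. Finally, we show that no Borel condition on the data characterizes uniform worst-value duality, and that the two-scenario theorem fails in $\ell_\infty$.

## 2 Background

Let $X$ be a real Banach space, $T$ a non-empty index set, and $f$ a proper lower semicontinuous convex function on $X$. We consider the robust problem

$$(RP)\qquad \inf_{x\in X} f(x)\quad\text{s.t. } g_t(x,u_t)\le 0,\ \ \forall t\in T,\ \forall u_t\in U_t,$$

where each $g_t(\cdot,u_t)$ is real-valued, continuous and convex. The elements of $U:=\prod_{t\in T}U_t$ are called *scenarios*. Put

$$h_t:=\sup_{u_t\in U_t}g_t(\cdot,u_t),\qquad k_u:=\sup_{t\in T}g_t(\cdot,u_t),\qquad k:=\sup_{t\in T}h_t .$$

The robust feasible set is $F:=[k\le0]$, and the feasible set of scenario $u$ is $F_u:=[k_u\le 0]$. We denote by **(H)** the following three assumptions.

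- **(H1)** Each $U_t$ is a non-empty compact convex subset of a locally convex Hausdorff space, and each $g_t(x,\cdot)$ is concave and upper semicontinuous.
- **(H2)** The function $k$ is finite on $X$.
- **(H3)** There is a *Slater point*, that is, an $\bar x$ with $k(\bar x)<0$.

Under (H), the functions $k$, $h_t$ and $k_u$ are continuous. Since $k(x)=\max_u k_u(x)$ under (H1), assumption (H2) is the continuity assumption on the $k_u$ made in [1].

The *worst-value dual* is

$$(RD^W)\qquad \sup_{u\in U}\ \inf_{F_u}f .$$

The other four duals of [1] have the form

$$(RD^i)\qquad \sup_{\psi\in\Psi_i}\ \inf_X\,(f+\psi),\qquad i\in\{O,C,L_h,L_k\}.$$

Here $\Psi_i$ consists of the finite non-negative combinations of:

- the functions $g_t(\cdot,u_t)$, $t\in T$, of a single scenario $u$, if $i=O$;
- all the functions $g_t(\cdot,u_t)$, if $i=C$;
- the functions $h_t$, if $i=L_h$;
- the functions $k_u$, if $i=L_k$.

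*Strong duality* means $\inf(RP)=\max(RD^i)$. It holds *uniformly* if it holds for every $f$ that is finite and continuous at some point of $F$.

The theory for finite $T$ goes back to Beck and Ben-Tal [2] and was developed in [3,4]. Linear semi-infinite problems are treated in [5], and the worst-value dual comes from [6]. Dinh, Long and Yao [7] later studied nine duals for linear problems, with sufficient conditions for the closedness and convexity of their cones. Under (H), their fifth dual has the same value as $(RD^W)$, so our linear examples also apply to it.

The closest precedent of our positive results is due to Hantoute, Kruger and López [8]. For deterministic problems, they obtain strong duality with summable multipliers and one additional multiplier for a limit constraint. We use the same splitting, which is in the spirit of the Yosida–Hewitt decomposition [9]. Under uncertainty, each of the two parts can be carried by one scenario, but the two scenarios may be incompatible. The next example shows this conflict.

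**Example 2.1** Let $X=\mathbf c$, the space of convergent sequences, with constraints $u_nx_n\le1$, $u_n\in[-1,1]$, $n\in\mathbb N=\{1,2,\dots\}$. Then $F$ is the unit ball. For $f(x)=\lim_n x_n-\sum_n2^{-n}x_n$ we have $\inf(RP)=-2$.

If some $u_n\le0$, then $F_u$ contains the ray through the $n$-th unit vector. Otherwise it contains the ray through $(0,-1,-1,\dots)$. Since $f$ is unbounded below on these rays, $\sup(RD^W)=-\infty$.

We know of no earlier description of the possible gaps. Table 1 shows when (H) guarantees uniform strong duality. The negative entry in its second row is the familiar example $x\le1/t$, $t\in\mathbb N$, with $f(x)=-x$.

**Table 1**

| Setting | $O,C,L_h$ | $W$ | $L_k$ | Source |
|---|---|---|---|---|
| $T$ finite | yes | yes | yes | [2–4] |
| $0<\dim X<\infty$ | no | yes | yes | Theorem 4.2 |
| $\dim X=\infty$, $X$ separable or reflexive | no | no | yes | Theorems 4.1, 4.2 |
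| $X=\ell_\infty$ | no | no | no | Proposition 5.2 |

Section 3 collects the tools. Section 4 contains the construction, the two-scenario theorem and the converse of the construction. Section 5 deals with uniform duality and with non-separable spaces.

## 3 Preliminaries

We identify $p=(x^*,r)\in X^*\times\mathbb R$ with the affine function $p(x)=\langle x^*,x\rangle-r$. Thus $(0,1)$ is the constant $-1$. We say that $p$ is *valid* on $A\subset X$ if $p\le0$ on $A$, and we write $\mathcal V(A)$ for the set of all such $p$. All cones contain the origin.

By [1, Proposition 4.1], applied with $f=0$, the moment cones are given under (H) by

$$M_W=\bigcup_{u\in U}\mathcal V(F_u),\qquad M_i=\{p:\ p\le\psi\text{ for some }\psi\in\Psi_i\}\quad(i\ne W).$$

Their common $w^*$-closed convex hull is $\mathcal V(F)$. By [1, Theorem 5.1], $(RD^i)$-strong duality holds uniformly if and only if $M_i=\mathcal V(F)$. For $f=-\langle x^*,\cdot\rangle$, the definitions give

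$$\inf(RP)=-\inf\{r:(x^*,r)\in\mathcal V(F)\},\qquad \sup(RD^i)=-\inf\{r:(x^*,r)\in M_i\}. \tag{1}$$

If $\varphi$ is continuous, convex and negative somewhere, the Lagrange multiplier theorem (see [10]) yields

$$\mathcal V([\varphi\le0])=\{p:\ p\le\gamma\varphi\text{ for some }\gamma\ge0\}. \tag{2}$$

In particular, $M_W\subset M_{L_k}$ under (H).

A subset of a Polish space is *analytic* if it is a continuous image of a Borel subset of a Polish space. We use the following facts from [11], where $Z:=\{0,1\}^{\mathbb N}$.

- Every non-empty compact metric space is a continuous image of $Z$.
- Every analytic subset of $Z$ is the projection of a $G_\delta$ subset of $Z\times Z$.
- Images and preimages of analytic sets under Borel maps between Polish spaces are analytic.
- Every uncountable Polish space has analytic subsets that are not Borel.

**Lemma 3.1** *Assume (H1). Let $S\subset T$ be finite and non-empty, $Q\subset X$ non-empty and convex, $\varphi:Q\to\mathbb R$ convex, and $\beta\ge0$. If $\varphi+\beta\max_{t\in S}h_t\ge0$ on $Q$, then there are $u_t\in U_t$ and $\lambda_t\ge0$, with $\sum_{t\in S}\lambda_t=1$, such that*

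$$\varphi+\beta\sum_{t\in S}\lambda_tg_t(\cdot,u_t)\ge0\quad\text{on }Q .$$

*Proof* Fan's theorem [12] gives $\inf_Q\max_V\Phi=\max_V\inf_Q\Phi$ when $V$ is compact and convex and $\Phi:Q\times V\to\mathbb R$ is convex in the first variable and concave and upper semicontinuous in the second. Apply it first with $V$ the unit simplex of $\mathbb R^S$, and then with $V=\prod_{t\in S}U_t$. □

Any continuous convex function may be included among the $h_t$ in this lemma, as a constraint with a singleton uncertainty set. The next lemma is a standard form of the Farkas lemma.

**Lemma 3.2** *Let $X_0$ be finite-dimensional and $\bar w\in X_0$. Let $D$ be a compact, possibly empty, set of affine functions on $X_0$ that equal $-1$ at $\bar w$. If an affine function $p$ is valid on $\{w:\ q(w)<0,\ \forall q\in D\}$, then $p\in\operatorname{conv}\operatorname{cone}(D\cup\{-1\})$.*

*Proof* This cone is closed, since it is generated by a compact convex set missing the origin. If it does not contain $p$, some linear form is non-positive on the cone and positive at $p$. After adding a small positive multiple of the evaluation at $\bar w$, the form is negative on $D\cup\{-1\}$ and still positive at $p$. Normalized to take the value $1$ at the constant $1$, it is the evaluation at a point of $X_0$. This contradicts the validity of $p$. □

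**Proposition 3.1** *Assume (H), and put $F(S):=[\max_{t\in S}h_t\le0]$ for finite non-empty $S\subset T$. Then*

$$M_O=M_C=M_{L_h}=\bigcup_S\mathcal V(F(S))\qquad\text{and}\qquad M_O+M_W\subset M_W .$$

*Proof* The inclusions $M_O\subset M_C\subset M_{L_h}\subset\bigcup_S\mathcal V(F(S))$ are immediate. By (2) and Lemma 3.1, $\mathcal V(F(S))\subset M_O$.

Now let $p\in\mathcal V(F(S))$ and $q\in\mathcal V(F_u)$. Then $p+q$ is valid on the solution set of the finite system

$$h_t\le0\ \ (t\in S),\qquad \sup_{t\notin S}g_t(\cdot,u_t)\le0,$$

where the last constraint is omitted if $S=T$. Applying (2) and Lemma 3.1 to this system gives a scenario $u'$, equal to $u$ outside $S$, with $p+q\in\mathcal V(F_{u'})$. □

## 4 The Main Results

Let $Y$ be a finite-dimensional subspace of $X^*$. The *trace* of a subset of $X^*\times\mathbb R$ is its intersection with $Y\times\mathbb R$.

**Definition 4.1** A triple $(L,M,K)$ of cones in $Y\times\mathbb R$ is *admissible* if:

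(a) $L$ is convex and $\sigma$-compact, $M$ is analytic, and $K$ is closed, convex and pointed;

(b) $(0,1)\in L\subset M\subset K$ and $L+M\subset M$.

A constraint system *realizes* the triple if $M_O$, $M_C$ and $M_{L_h}$ have trace $L$, $M_W$ has trace $M$, and $M_{L_k}$ and $\mathcal V(F)$ have trace $K$.

**Theorem 4.1 (Realization of the five cones)** *Let $X$ be an infinite-dimensional Banach space and $Y\subset X^*$ a finite-dimensional subspace. Every admissible triple $(L,M,K)$ is realized by a system satisfying (H) in which $T$ is countable, $U_t=[0,1]$, and each $g_t(x,\cdot)$ is affine. If the convex cone $L$ is countably generated, the constraints can also be taken affine in $x$.*

*Proof* We proceed in six steps.

• *Step 1: auxiliary variables.* Write $X=X_0\oplus X_1$, where $X_1:=\bigcap_{x^*\in Y}\ker x^*$ and $\dim X_0=\dim Y$. Then $Y\times\mathbb R$ identifies with the space of affine functions on $X_0$.

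Choose a biorthogonal sequence $(e_i,e_i^*)$ with $e_i\in X_1$ and $e_i^*$ vanishing on $X_0$, scaled so that $\|e_i^*\|\to0$. Split it into three infinite subsequences. If $(i_n)_{n\ge0}$ indexes the first one, put

$$\xi_n(x):=\langle e^*_{i_0}+e^*_{i_n},x\rangle,\qquad n\ge1 .$$

Define $\eta_n$ and $\zeta_n$ in the same way from the other two. The maps $\xi,\eta,\zeta:X\to\mathbf c$ are linear and continuous, and they vanish on $X_0$.

Given $w\in X_0$, we can prescribe $\xi(x),\eta(x),\zeta(x)$ to be any three eventually constant sequences by taking $x=w$ plus a finite combination of the $e_i$. For such an $x$, we have $p(x)=p(w)$ for all $p\in Y\times\mathbb R$.

• *Step 2: coding of the cones.* Since $K$ is closed, convex and pointed, some linear form is positive on $K\setminus\{0\}$ and equals $1$ at $(0,1)$. It can be written as $p\mapsto-p(\bar w)$ with $\bar w\in X_0$. Hence

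$$B:=\{p\in K:\ p(\bar w)=-1\}$$

is a compact convex base of $K$.

Take a continuous surjection $Z\to B$, and write the preimage of $M\cap B$ as the projection of a $G_\delta$ subset of $Z\times Z$. As $Z\times Z$ is homeomorphic to $Z$, we obtain a continuous surjection $\pi:Z\to B$ and a non-empty $G_\delta$ set $G\subset Z$ with $\pi(G)=M\cap B$.

Write $G=\bigcap_jO_j$ with $O_j$ open and decreasing. Partition each $O_j$ into cylinders of length at least $j$. List the cylinders of all these partitions, keeping repetitions, as $(E_n)_{n\in\mathbb N}$. These sets are closed and open, and they have two properties:

(E1) Every point of $G$ belongs to $E_n$ for infinitely many $n$.

(E2) If $N\subset\mathbb N$ is infinite, then $\bigcap_{n\in N}E_n$ is empty or is a single point of $G$.

For (E2), observe that cylinders with a common point come from different partitions.

Next choose non-empty compact convex sets $B_j\subset L\cap B$, $j\in\mathbb N$, such that

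$$\operatorname{diam}B_j\to0,\qquad L=\operatorname{conv}\operatorname{cone}\bigcup_jB_j .$$

To find them, write $L\cap B$ as the union of a sequence of non-empty compact sets. Cover the $m$-th set by finitely many non-empty compact subsets of diameter at most $1/m$, and take convex hulls. If $L$ is countably generated, take the $B_j$ to be singletons. Put $\sigma_j:=\max_{p\in B_j}p$.

• *Step 3: the system.* Let $Z_0$ be a countable dense subset of $Z$. The uncertain parameters are $a_n,b_j\in[0,1]$, and the constraints are

$$(1-a_n)\,\xi_n+a_n\,\eta_n\le0,\qquad n\in\mathbb N, \tag{3}$$

$$\pi(z)-\lim_n\eta_n-\sum_{n:\,z\notin E_n}2^{-n}\xi_n\le0,\qquad z\in Z_0, \tag{4}$$

$$(1-b_j)\,\zeta_j+b_j\Big(\sigma_j-\sum_{n<j}2^{-n}\zeta_n\Big)\le0,\qquad j\in\mathbb N. \tag{5}$$

The constraints (4) do not depend on their parameters, so we write a scenario as $u=(a,b)$. For fixed $x$, the left-hand side of (4) is continuous in $z$. It is therefore bounded above by $k_u(x)$ for every $z\in Z$ and every $u$.

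All left-hand sides are convex in $x$, have a common Lipschitz constant, and are uniformly bounded at the origin. They are affine in $x$ when the $B_j$ are singletons. At a point with $w=\bar w$ and $\xi=\eta=\zeta\equiv-1/3$, they are all at most $-1/3$. So (H) holds.

• *Step 4: the traces $K$ and $L$.* Let $k_0$ and $k_1$ be the functions $k_u$ for $u\equiv0$ and $u\equiv1$. Since $\xi_n\le k_0$ and $\lim_n\eta_n\le k_1$, we have

$$\pi(z)\le\Big(1+\sum_{n:\,z\notin E_n}2^{-n}\Big)k_0+k_1,\qquad z\in Z .$$

Thus $K\subset M_{L_k}\subset\mathcal V(F)$. Conversely, $F$ contains every $w\in X_0$ at which all elements of $B$ are non-positive. By Lemma 3.2, the trace of $\mathcal V(F)$ lies in $K$.

The function $\sigma_j$ is a non-negative combination of the left-hand sides of (5), taken with $b_j=1$ and with $b_n=0$ for $n<j$. Hence $B_j\subset M_C$, and so $L\subset M_C$.

Conversely, let $S\subset T$ be finite, and let $\ell$ bound the indices $n$ and $j$ that occur in it. Suppose that all elements of $B_1\cup\dots\cup B_\ell$ are negative at $w\in X_0$. Take $\xi=\zeta=0$, $\eta_n=0$ for $n\le\ell$, and $\eta_n=\max_{p\in B}p(w)$ for $n>\ell$. This gives a point of $F(S)$. By Lemma 3.2, the trace of $\mathcal V(F(S))$ lies in $L$. Proposition 3.1 now shows that $M_O$, $M_C$ and $M_{L_h}$ have trace $L$.

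• *Step 5: $M\subset M_W$.* Let $z\in G$. Take $a_n=1$ if $z\in E_n$, $a_n=0$ otherwise, and any $b$. On $F_u$ we have $\xi_n\le0$ whenever $z\notin E_n$. By (E1), we also have $\eta_n\le0$ for infinitely many $n$, so $\lim_n\eta_n\le0$. Inequality (4) holds on $F_u$ for this $z$, and it gives $\pi(z)\in\mathcal V(F_u)$. Since $\pi(G)=M\cap B$, the inclusion follows.

• *Step 6: the trace of $M_W$ lies in $M$.* Fix a scenario $u=(a,b)$. We construct two compact, possibly empty, sets:

(i) a set $D_1\subset M\cap B$ with at most one element, such that (3)–(4) have an eventually constant solution $(\xi,\eta)$ whenever all elements of $D_1$ are negative at $w$;

(ii) a set $D_2\subset L\cap B$, such that (5) has a finitely supported solution $\zeta$ whenever all elements of $D_2$ are negative at $w$.

Given these sets, Step 1 and Lemma 3.2 show that the trace of $\mathcal V(F_u)$ lies in

$$\operatorname{conv}\operatorname{cone}(D_1\cup D_2\cup\{-1\})\subset M+L\subset M,$$

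as required.

*Construction of $D_1$.* Let $N:=\{n:a_n>0\}$. For $w\in X_0$, let $\rho:=\max\{0,\max_{p\in B}p(w)\}$.

If $N$ is finite, take $D_1:=\emptyset$. A solution is $\xi=0$, with $\eta_n=0$ for $n\in N$ and $\eta_n=\rho$ otherwise.

If $N$ is infinite, take $D_1:=\pi(\bigcap_{n\in N}E_n)$. By (E2), this set is empty or is one point of $M\cap B$. Suppose that its element, if any, is negative at $w$. Then the compact set $\{z:\pi(z)(w)\ge0\}$ misses $\bigcap_{n\in N}E_n$. It therefore misses $\bigcap_{n\in N'}E_n$ for some finite $N'\subset N$. Put

$$\xi_n:=2^n\rho,\qquad \eta_n:=-2^n\rho/a_n\qquad(n\in N'),$$

and $\xi_n=\eta_n=0$ elsewhere. Then (3) holds and $\lim_n\eta_n=0$. The sum in (4) is non-negative, and it is at least $\rho$ whenever $\pi(z)(w)\ge0$. So (4) holds.

*Construction of $D_2$.* Put $s_j:=\sum_{n\le j}2^{-n}\zeta_n$, with $s_0=0$, and $\theta_j:=b_j/(2^j(1-b_j)+b_j)$. Then (5) reads

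$$(1-\theta_j)s_j+\theta_j\sigma_j(w)\le s_{j-1},\qquad j\in\mathbb N. \tag{6}$$

The sequence $\zeta$ is finitely supported exactly when $(s_j)$ is eventually constant. Define

$$I:=\{j:\theta_j>0\},\qquad \nu_\ell:=\prod_{j\le\ell}(1-\theta_j),\qquad \mu_j:=\theta_j\nu_{j-1},\qquad \nu:=\lim_\ell\nu_\ell ,$$

so that $\sum_j\mu_j+\nu=1$.

Take $\ell\ge1$ and a real number $m$ with $m\ge\sigma_j(w)$ for all $j\in I$, $j>\ell$. Set $s_j=m$ for $j\ge\ell$, and define $s_{\ell-1},\dots,s_1$ by equality in (6). All inequalities (6) with $j\ge2$ then hold, and the first one becomes

$$\sum_{j\le\ell}\mu_j\sigma_j(w)+\nu_\ell\,m\le0 . \tag{7}$$

If $I$ is finite and $\nu>0$, we can satisfy (7) for every $w$ by taking $\ell$ large and $m$ very negative. In this case let $D_2:=\emptyset$.

In the remaining cases, $\nu=0$ or $I$ is infinite, and so $\nu<1$. Let

$$D_2:=\sum_j\mu_jB_j+\nu\operatorname{conv}B_\infty ,$$

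where the last term is omitted if $\nu=0$. Here $B_\infty$ is the set of cluster points of a sequence $(p_j)_{j\in I}$ with $p_j\in B_j$. It does not depend on the sequence, because $\operatorname{diam}B_j\to0$.

The set $D_2$ is a compact subset of $B$, and

$$\max_{q\in D_2}q(w)=\sum_j\mu_j\sigma_j(w)+\nu\limsup_{j\in I}\sigma_j(w).$$

Choose $m=\sup\{\sigma_j(w):j\in I,\ j>\ell\}$, or $m=0$ if there is no such $j$. As $\ell\to\infty$, the left-hand side of (7) tends to this maximum. Hence (7) holds for large $\ell$ whenever the maximum is negative.

It remains to check that $D_2\subset L$. Let $q=\sum_j\mu_jp_j+\nu p_\infty\in D_2$, and put $P:=\operatorname{conv}\{p_j:\mu_j>0\}\subset L$. The point $(1-\nu)^{-1}\sum_j\mu_jp_j$ of $\operatorname{cl}P$ lies in the relative interior of $P$. Otherwise, a proper supporting hyperplane at this point would contain every $p_j$ with $\mu_j>0$, and hence all of $P$. This settles the case $\nu=0$.

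If $\nu>0$, then $\mu_j>0$ for all $j\in I$, so $p_\infty\in\operatorname{cl}P$. As $\nu<1$, the point $q$ again lies in the relative interior of $P$. Thus $q\in L$. □

**Corollary 4.1 (Arbitrary worst-value gap)** *Let $X$ and $Y$ be as in Theorem 4.1. Let $\Delta:Y\to[0,+\infty]$ be positively homogeneous, with $\Delta(0)=0$ and analytic epigraph. There is a countable linear system with interval uncertainty, satisfying (H), such that for every objective $f=-\langle x^*,\cdot\rangle$ with $x^*\in Y\setminus\{0\}$,*

$$\inf(RP)=\max(RD^{L_k})=-\|x^*\|,\qquad \max(RD^W)=-\|x^*\|-\Delta(x^*),$$

*while the other three duals have value $-\infty$.*

*Proof* Apply Theorem 4.1 and (1) with $L=\mathbb R_+(0,1)$, $M=\operatorname{epi}(\|\cdot\|+\Delta)$ and $K=\operatorname{epi}\|\cdot\|$. □

For instance, let $\dim Y=2$ and let $A$ be any analytic subset of its unit circle, Borel or not. Taking for $\Delta$ the indicator function of $\{0\}\cup\mathbb R_+A$, we get worst-value strong duality on $A$ and an infinite gap on the rest of the circle. In particular, the concavity criterion [1, Proposition 4.6] does not extend from $M_O$ to $M_W$ in any infinite-dimensional Banach space, even under (H).

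We now show that a second scenario removes this behaviour. Recall that $X$ is *weakly compactly generated* if $\bigcup_j jQ$ is dense in $X$ for some weakly compact, convex and symmetric set $Q$. Separable spaces and reflexive spaces have this property.

**Theorem 4.2 (One or two scenarios)** *Assume (H), with $T$ arbitrary.*

*(a) If $\dim X<\infty$, then $M_W=M_{L_k}=\mathcal V(F)$.*

*(b) If $X$ is weakly compactly generated, then $M_W+M_W=M_{L_k}=\mathcal V(F)$.*

*(c) If $X$ is separable, there is a fixed $v\in U$ with $M_W+\mathcal V(F_v)=\mathcal V(F)$.*

*In each case, if $f$ is finite at some Slater point, then*

$$\inf(RP)=\max_{u,v\in U,\ \theta,\beta\ge0}\ \inf_X\,(f+\theta k_u+\beta k_v). \tag{8}$$

*One may take $\beta=0$ in case (a), and $v$ independent of $f$ in case (c).*

*Proof* For finite $T$, the cone identities follow from Proposition 3.1, so let $T$ be infinite. By (2), it suffices to take $p\le k$ and prove that $p\le\theta k_u+\beta k_v$ for suitable $u,v,\theta,\beta$. We write $\lambda(S):=\sum_{t\in S}\lambda_t$.

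• *Case (a).* Let $d=\dim X$. For each $j$, the compact convex sets

$$\{x:\ \|x\|\le j,\ h_t(x)\le p(x)-1/j\},\qquad t\in T,$$

have empty intersection. By Helly's theorem, so does a subfamily indexed by a set $T_j$ with at most $d+1$ elements. Lemma 3.1 gives convex weights $\lambda^j_t$ and parameters $u_t^j$ with

$$p(x)-1/j\le\sum_{t\in T_j}\lambda_t^jg_t(x,u_t^j)\qquad(\|x\|\le j).$$

Let $R$ be maximal among the sets contained in infinitely many $T_j$. Each $t\notin R$ lies in only finitely many of the $T_j$ that contain $R$. So we can pass to a subsequence along which $R\subset T_j$ and the sets $T_j\setminus R$ are pairwise disjoint.

Let $(\lambda_t,u_t)_{t\in R}$ be a cluster point of $(\lambda^j_t,u^j_t)_{t\in R}$ along this subsequence. Put $u_t:=u_t^j$ on $T_j\setminus R$, and choose the remaining coordinates of $u$ arbitrarily. Then

$$p(x)-1/j\le\sum_{t\in R}\lambda_t^jg_t(x,u_t^j)+(1-\lambda^j(R))\,k_u(x)\qquad(\|x\|\le j).$$

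Passing to the cluster point and using upper semicontinuity, we get $p\le k_u$.

• *A splitting valid in every Banach space.* For finite $S\subset T$, let $\tau_S:=\sup_{t\notin S}h_t$, a continuous convex function. Let $V_S$ be the set of pairs $(\lambda,u)\in[0,1]^T\times U$ such that

$$\lambda(S)\le1\qquad\text{and}\qquad p\le\sum_{t\in S}\lambda_tg_t(\cdot,u_t)+(1-\lambda(S))\,\tau_S .$$

This set is non-empty by Lemma 3.1 and closed by upper semicontinuity. Moreover, $V_{S'}\subset V_S$ when $S\subset S'$. By compactness, some $(\lambda,u)$ belongs to every $V_S$.

Put $\theta:=\sup_S\lambda(S)$ and $\beta:=1-\theta$. For $S\subset S'$ we have $p\le\lambda(S')k_u+(1-\lambda(S'))\tau_S$. Letting $S'$ increase gives

$$p\le\theta k_u+\beta\tau_S\qquad\text{for every finite }S\subset T. \tag{9}$$

• *Case (b).* Put $\varphi:=\theta k_u-p$. We choose pairwise disjoint finite sets $T_j\subset T$ inductively. Let $S$ be the union of those already chosen. By (9), the weakly open sets $[\varphi+\beta h_t>-1/j]$, $t\notin S$, cover $jQ$. Let $T_j$ index a finite subcover. Lemma 3.1 gives $v_t\in U_t$, $t\in T_j$, with

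$$\varphi+\beta\max_{t\in T_j}g_t(\cdot,v_t)\ge-1/j\quad\text{on }jQ .$$

Complete these choices to a scenario $v$. Then $\varphi+\beta k_v\ge0$ on $\bigcup_jjQ$, and hence on $X$ by continuity.

• *Case (c).* Put $\tau:=\inf_S\tau_S$. By (9), it is enough to find $v$ with $k_v\ge\tau$. The function $\tau$ is convex and at most $k$, so it is either identically $-\infty$ or finite and continuous. In the first case any $v$ works.

In the second case, let $(x_j)$ visit each point of a countable dense set infinitely often. Choose distinct indices $t_j$ and parameters $v_{t_j}$ with $g_{t_j}(x_j,v_{t_j})>\tau(x_j)-1/j$. Any scenario $v$ extending these choices satisfies $k_v\ge\tau$ on the dense set, and hence on $X$.

• *Formula (8).* By weak duality, we may assume that $\alpha:=\inf(RP)$ is finite. The Lagrange multiplier theorem gives $\gamma\ge0$ with $\alpha-f\le\gamma k$. As $k$ is continuous, the sandwich theorem gives a continuous affine $p$ with $\alpha-f\le p\le\gamma k$. Then $p\in\mathcal V(F)$, so the cone identities and (2) yield $f+\theta k_u+\beta k_v\ge\alpha$. □

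Together with Corollary 4.1, this shows that (H) guarantees uniform worst-value strong duality exactly in the finite-dimensional Banach spaces. In every infinite-dimensional weakly compactly generated space, two scenarios suffice and can be necessary.

We can now prove that Theorem 4.1 exhausts the possibilities.

**Theorem 4.3 (Characterization of the traces)** *Let $X$ be an infinite-dimensional separable Banach space and $Y\subset X^*$ a finite-dimensional subspace. Every system satisfying (H), with $T$ countable and all $U_t$ metrizable, realizes an admissible triple. Conversely, every admissible triple is realized by such a system.*

*Proof* The converse is Theorem 4.1. For the direct statement, let $L$, $M$ and $K$ be the traces of $M_C$, $M_W$ and $\mathcal V(F)$. By Proposition 3.1 and Theorem 4.2, the system realizes $(L,M,K)$, and condition (b) of Definition 4.1 holds.

The cone $K$ is closed and convex. It is pointed because $F$ has non-empty interior. The cone $L$ is convex, and by Proposition 3.1 it is a countable union of closed sets.

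Finally, let $D$ be a countable dense subset of $X$. Each $F_u$ is convex with non-empty interior, so $D\cap F_u$ is dense in $F_u$. Hence $M$ is the projection of

$$\{(p,u)\in(Y\times\mathbb R)\times U:\ \forall x\in D,\ \ k_u(x)>0\ \text{ or }\ p(x)\le0\}.$$

The space $U$ is compact and metrizable. Each function $u\mapsto k_u(x)$ is a countable supremum of upper semicontinuous functions, so the displayed set is Borel. Therefore $M$ is analytic. □

## 5 Uniform Robust Strong Duality and Complements

### 5.1 Convexity of the Worst-Value Cone

Filtering is sufficient for the convexity of $M_W$ [1, Proposition 4.7]. One might hope to replace it by a condition that is also necessary and that can be expressed through countably many inequalities and limits involving the data. The next result rules this out, already for linear systems in Hilbert space.

For a sequence $s=(s_n)$ in the unit circle $\mathbb S^1\subset\mathbb R^2$, consider the following constraints on $(w,\xi)\in\mathbb R^2\times\ell_2$:

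$$(1-u_n)\,\xi_n+u_n\langle s_n,w\rangle\le1,\qquad u_n\in[0,1],\ n\in\mathbb N. \tag{10}$$

They satisfy (H), with the origin as a Slater point.

**Proposition 5.1** *For the system (10), the following statements are equivalent:*

*(i) $(RD^W)$-strong duality holds uniformly;*

*(ii) $M_W$ is convex;*

*(iii) the set $\{s_n:n\in\mathbb N\}$ is closed.*

*The sequences with these properties form a subset of $(\mathbb S^1)^{\mathbb N}$ that is not analytic, and hence not Borel.*

*Proof* The implication (i) ⇒ (ii) is clear.

[(ii) ⇒ (iii)] Suppose that $\bar s$ lies in the closure of $\{s_n\}$ but not in the set itself. The inequality $\langle\bar s,w\rangle\le1$ is valid on $F_u$ for $u\equiv1$, and $\sum_n2^{-n}\xi_n\le1$ is valid on $F_u$ for $u\equiv0$. We show that their sum is valid on no $F_u$.

This is clear for $u\equiv0$, since $w$ is then free. If $u_m>0$, put $\varepsilon:=u_m(1-\langle s_m,\bar s\rangle)>0$. For $\ell\ge m$, take $w=\bar s$, $\xi_m=1+\varepsilon$, $\xi_n=1$ for the other $n\le\ell$, and $\xi_n=0$ for $n>\ell$. This point lies in $F_u$, and for large $\ell$,

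$$\langle\bar s,w\rangle+\sum_n2^{-n}\xi_n=2-2^{-\ell}+2^{-m}\varepsilon>2 .$$

[(iii) ⇒ (i)] Let $\langle c,w\rangle+\sum_na_n\xi_n\le r$ be valid on $F$. The set $F$ is the product of $\{w:\langle s_n,w\rangle\le1,\ \forall n\}$ and $\{\xi:\xi_n\le1,\ \forall n\}$. Hence $a_n\ge0$, $\sum_na_n<\infty$, and $\langle c,w\rangle\le r-\sum_na_n$ on the first factor.

Since $\{s_n\}$ is compact, Lemma 3.2 gives a finitely supported $\mu\ge0$ with $c=\sum_n\mu_ns_n$ and $\sum_n(\mu_n+a_n)\le r$. Put $u_n:=\mu_n/(\mu_n+a_n)$, with $0/0:=0$. Multiplying (10) by $\mu_n+a_n$ and summing shows that the given inequality is valid on $F_u$. Thus $M_W=\mathcal V(F)$.

For the last assertion, consider the map $s\mapsto\operatorname{cl}\{s_n\}$ into the space of non-empty compact subsets of $\mathbb S^1$, with the Hausdorff metric. It is Borel, as the pointwise limit of the continuous maps $s\mapsto\{s_1,\dots,s_n\}$. It sends the sequences satisfying (iii) onto the family of non-empty countable compact sets. By a theorem of Hurewicz [11, Theorem 27.5], this family is not analytic. □

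### 5.2 Non-separable Decision Spaces

Theorem 4.2(b) needs some assumption on $X$.

**Proposition 5.2** *In $\ell_\infty$ there is a countable linear system satisfying (H), whose uncertainty sets are finite-dimensional simplices, and a continuous linear objective, such that $\inf(RP)=-1$ and all five duals have value $-\infty$.*

*Proof* Let $\Gamma:=\{(t,i):t\in\mathbb N,\ 1\le i\le t\}$ and $X:=\ell_\infty(\Gamma)$. Let $U_t$ be the unit simplex of $\mathbb R^t$, and put

$$g_t(x,u_t):=\sum_{i\le t}u_{t,i}\,x_{t,i}-1 .$$

Call a subset of $\Gamma$ *thin* if the number of its points in row $t$ is bounded independently of $t$. The thin sets form a proper ideal, so some ultrafilter $\mathcal U$ on $\Gamma$ contains none of them. Put $f(x):=-\lim_{\mathcal U}x$. Since $F=\{x:x\le1\}$, we have $\inf(RP)=-1$.

Fix scenarios $u^1,\dots,u^m$ and $\varepsilon>0$. Give $(t,i)$ the weight $\sum_ju^j_{t,i}$, so that each row has total weight $m$. The points of weight greater than $\varepsilon$ form a thin set. In each row, collect the other points into consecutive groups, closing a group as soon as its weight exceeds $\varepsilon$. This produces at most $m/\varepsilon+1$ groups per row, each of weight at most $2\varepsilon$.

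Hence, for some $\ell$, the union $E$ of the $\ell$-th groups of all rows belongs to $\mathcal U$. The point $x=\mathbf 1_E/(2\varepsilon)$ lies in every $F_{u^j}$, and $f(x)=-1/(2\varepsilon)$. So $f$ is unbounded below on every finite intersection of the sets $F_u$. This settles the duals $O$, $C$, $W$ and $L_k$. Proposition 3.1 and (1) settle $L_h$. □

At the first uncountable density, the answer depends on the axioms of set theory.

**Corollary 5.1** *If ZFC is consistent, it neither proves nor refutes the following statement: in every Banach space of density $\aleph_1$, $(RD^{L_k})$-strong duality holds uniformly for every system satisfying (H) with $T$ countable, all $U_t$ metrizable and all $g_t(x,\cdot)$ continuous.*

*Proof* Under the continuum hypothesis, $\ell_\infty$ has density $\aleph_1$, and Proposition 5.2 refutes the statement.

Assume instead Martin's axiom and $2^{\aleph_0}>\aleph_1$. Then any $\aleph_1$ dense open subsets of a non-empty compact metric space have a common point [13]. We may suppose that $T$ is infinite. Let $\tau$ be as in the proof of Theorem 4.2(c), and let $D\subset X$ be dense and of cardinality $\aleph_1$.

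For $x\in D$ and rational $\rho<\tau(x)$, the set $\{v\in U:k_v(x)>\rho\}$ is open. It is dense because $h_t(x)>\rho$ for infinitely many $t$. A common point $v$ of these sets satisfies $k_v\ge\tau$ on $D$, and hence on $X$. By (2) and (9), $M_{L_k}=\mathcal V(F)$.

Both sets of additional axioms are consistent relative to ZFC [13]. □

## 6 Conclusions

Under (H), the five duals of [1] fall into three classes.

- The duals $O$, $C$ and $L_h$ share one convex moment cone, which need not be closed.
- The dual $L_k$ is uniformly exact in weakly compactly generated spaces, and two scenarios suffice.
- The dual $W$ is uniformly exact in finite dimensions. In every infinite-dimensional Banach space, its cone can have any finite-dimensional trace allowed by Definition 4.1.

For countable systems with metrizable uncertainty sets in infinite-dimensional separable spaces, Theorem 4.3 shows that (H) implies no further relation among the traces of the five cones.

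As in [1], the index set carries no topology. Our examples do not address compact index sets with jointly continuous data. We also leave open which Banach spaces, beyond the weakly compactly generated ones, satisfy the two-scenario theorem.
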